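# LIMITS OF MEASURABLE CHOICE IN EKELAND'S VARIATIONAL PRINCIPLE FOR SET-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ng proved an exact and a relaxed set-valued Ekeland principle, perturbed by a convex subset $H$ of the ordering cone $C$. For separable spaces and Borel data, we ask whether their minimal point can be chosen measurably, almost everywhere, in a parameter or in the starting point. This is possible if $H$ is boundedly $C$-compact. For the exact principle with a reflexive range space, this condition is best possible: for any other $H$, measurable choice implies that all $\mathbf\Sigma^1_2$ sets are Lebesgue measurable, which is independent of ZFC. For the circular cone in $l_2$ and its base, the measurable form of either principle is equiconsistent with an inaccessible cardinal, already for Lipschitz functions on an interval. In a nonseparable Hilbert space it is false.

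**Key words.** Ekeland's variational principle, set-valued function, measurable selection, cone compactness, projective set

**AMS subject classifications.** 58E30, 49J53, 28B20, 03E15

## 1. Introduction

Ekeland's principle [5] associates a partial order with a lower semicontinuous function that is bounded below on a complete metric space, and finds a minimal point below any point of its domain. Liu and Ng [13] extended it to set-valued functions $F:M\to2^Y$, where the Banach space $Y$ is ordered by a cone $C$. Under assumptions recalled in Section 2, their Theorem 3.5 gives, for $\gamma>0$ and $x_0\in\operatorname{dom}F$, a point $\bar x$ with

$$F(x_0)\subset F(\bar x)+\gamma d(x_0,\bar x)H+C\tag{1.1}$$

and

$$F(\bar x)\not\subset F(x)+\gamma d(x,\bar x)H+C,\qquad\forall x\ne\bar x.\tag{1.2}$$

Here $H\subset C$ is a convex set of directions. Their Theorem 3.4 is a relaxed version that needs fewer assumptions. These results combine a set-valued objective, as in Ha [9], with a set of directions, as in Bednarczuk and Zagrodny [1]. More general existence theorems are given in [10, 16, 19].

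To use a variational principle under an integral sign, one needs $\bar x$ to depend measurably on the data. Scalar principles have such random versions (see [3, 8]). We examine how far the two theorems of [13] can be improved in this direction. To our knowledge the question has not been treated before.

In Section 3 we show, for separable spaces and Borel data, that a measurable choice exists once the right-hand sides of (1.1) and (1.2) are replaced by their closures. No closure is needed if $H$ is boundedly $C$-compact, in particular a singleton. Nor is it needed if $F$ is single-valued and Borel.

The picture changes when both $F$ and $H$ are genuinely set-valued. In Section 4 we take the cone and the set $H$ of [13, Example 3.1] in $l_2$. We show that every $\mathbf\Pi^1_3$ subset of $[0,1]$ is the trace of the set of minimal points of a Lipschitz $F$ on $[0,3]$. This is the highest possible complexity, and it occurs for both principles and all $\gamma\in(0,1]$ at once.

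Section 5 contains the main conclusions. For that cone and that $H$, the measurable form of either principle is equivalent to a selection axiom that has the consistency strength of an inaccessible cardinal (Theorem 5.1). For separable reflexive $Y$, the measurable form of (1.1)–(1.2) holds in Gödel's constructible universe exactly when $H$ is boundedly $C$-compact (Theorem 5.2). So ZFC cannot prove it under any weaker condition on $H$.

## 2. Notations and Preliminary Results

Throughout, $(M,d)$ is a complete separable metric space and $I:=[0,1]$. Except in Example 4.1, $Y$ is a separable Banach space. It has closed unit ball $B_Y$ and is ordered by a closed convex cone $C$, with positive polar $C^+$. We always impose the assumptions of [13]:

- (A1) $H\subset C\setminus\{0\}$ is nonempty, closed and convex.
- (A2) There is $\zeta>0$ such that $\zeta\|h\|\le d(h,-C)$ for all $h\in H$.
- (A3) $F(M)\subset\eta B_Y+C$ for some $\eta>0$.
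- (A4) The set $\{(x,y):y\in F(x)+C\}$ is closed.

The exact principle [13, Theorem 3.5] also requires the following, which we assume only when stated:

- (A5) $Y$ is reflexive, or $H$ is bounded, or some $y^*\in C^+$ satisfies $y^*(h)\ge\|h\|$ on $H$.

Put $U(x):=F(x)+C$. For $\gamma>0$, define three relations on $\operatorname{dom}F$:

$$\begin{aligned}
x'\preceq_\gamma x&\iff U(x)\subset U(x')+\gamma d(x,x')H,\\
x'\precsim_\gamma x&\iff x'\preceq_{\gamma'}x\ \text{ for all }\gamma'\in(0,\gamma),\\
x'\sqsubseteq_\gamma x&\iff U(x)\subset\operatorname{cl}\big(U(x')+\gamma d(x,x')H\big).
\end{aligned}$$

The first two are the exact and relaxed orders of [13]. We write $\trianglelefteq$ for any one of the three.

We call $H$ *boundedly $C$-compact* if every bounded sequence in $H$ has a subsequence $\{h_n\}$ such that $h_n-c_n\to h$ for some $c_n\in C$ and $h\in H$. For bounded $H$ this is the cone sequential compactness of Durea and Florea [4]. It holds when $H$ is compact or $\dim Y<\infty$.

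**Lemma 2.1.** *Let $x\in\operatorname{dom}F$ and $\theta>0$.*

(a) *Suppose that $p_n+\theta_nh_n\to y$, where $p_n\in U(x)$, $h_n\in H$ and $\theta_n\to\theta$. Then $\{h_n\}$ is bounded and $y\in\operatorname{cl}(U(x)+\theta H)$.*

(b) *The set $U(x)+\theta H$ is closed if $H$ is boundedly $C$-compact. It is also closed if $Y$ is reflexive and $U(x)$ is convex.*

*Proof.* By (A2) and (A3), $\zeta\theta_n\|h_n\|\le\|p_n+\theta_nh_n\|+\eta$ for large $n$. This gives (a).

For (b), take $\theta_n=\theta$ and pass to subsequences. In the first case $h_n-c_n\to h\in H$, so $y-\theta h=\lim(p_n+\theta c_n)\in U(x)$. In the second case $h_n\to h\in H$ weakly, and $y-\theta h$ is the weak limit of $\{p_n\}$, which lies in $U(x)$. □

**Definition 2.2.** A *random problem* consists of a Polish space $\Omega$ with a Borel probability measure $\mu$, functions $F_\omega:M\to2^Y$ $(\omega\in\Omega)$ satisfying (A3) and (A4), and a Borel map $x_0:\Omega\to M$ with $x_0(\omega)\in\operatorname{dom}F_\omega$. We require that

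$$E:=\{(\omega,x,y):y\in U_\omega(x):=F_\omega(x)+C\}$$

be Borel. A *measurable solution for $\trianglelefteq$* is a Borel map $\bar x:\Omega\to M$ such that, for almost every $\omega$, the point $\bar x(\omega)$ is minimal and $\bar x(\omega)\trianglelefteq x_0(\omega)$ in the order generated by $F_\omega$.

Every $\mu$-measurable map into $M$ agrees almost everywhere with a Borel map, so asking for a Borel map is no restriction.

We use the boldface projective classes as in [12]. Thus $\mathbf\Sigma^1_1$ is the class of analytic sets, $\mathbf\Pi^1_n$ consists of the complements of $\mathbf\Sigma^1_n$ sets, and $\mathbf\Sigma^1_{n+1}$ consists of the projections of $\mathbf\Pi^1_n$ sets. For such a class $\Gamma$, consider the following statement.

> $\operatorname{Sel}(\Gamma)$: Let $\Omega,Z$ be nonempty Polish spaces, $\mu$ a Borel probability measure on $\Omega$, and $R\subset\Omega\times Z$ a set in $\Gamma$. Then its projection $\operatorname{pr}R\subset\Omega$ is $\mu$-measurable, and some Borel map $g:\Omega\to Z$ satisfies $(\omega,g(\omega))\in R$ for almost every $\omega\in\operatorname{pr}R$.

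It suffices to check this for $\Omega=Z=I$ with Lebesgue measure. Indeed, the countably many atoms can be treated separately, and the isomorphism theorems [12, 15.6, 17.41] apply to the rest. The next lemma collects known facts.

**Lemma 2.3.**

(a) *$\operatorname{Sel}(\mathbf\Sigma^1_1)$ is true.*

(b) *$\operatorname{Sel}(\mathbf\Pi^1_1)$ holds if and only if all $\mathbf\Sigma^1_2$ subsets of $I$ are Lebesgue measurable. This fails under the axiom of constructibility and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$.*

(c) *$\mathrm{ZFC}+\operatorname{Sel}(\mathbf\Pi^1_2)$ is equiconsistent with ZFC plus the existence of an inaccessible cardinal.*

*Proof.* Part (a) follows from the measurability of analytic sets and the Jankov–von Neumann theorem [12, 21.10, 18.1].

In (b), the "only if" part is immediate. Conversely, by Kondô's theorem [12, 36.14], a $\mathbf\Pi^1_1$ set is uniformized by a function with $\mathbf\Pi^1_1$ graph. Preimages of Borel sets under this function are $\mathbf\Sigma^1_2$, hence measurable. For the remaining assertions see [11, Chapter 25] and [14].

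For (c), $\operatorname{Sel}(\mathbf\Pi^1_2)$ makes all $\mathbf\Sigma^1_3$ sets measurable. By Shelah [17], $\aleph_1$ is then inaccessible in the constructible universe. Conversely, from an inaccessible cardinal Solovay [18, Theorem 2] obtains a model of ZFC in which projective sets are measurable and projective families of nonempty sets of reals have Borel choice functions almost everywhere. □

## 3. Measurable Choice of Minimal Points

By (A1) and (A2), $d(0,H+C)>0$. By separation we can therefore fix $\varphi\in C^+$ with $\varphi\ge1$ on $H$. The function $f(x):=\inf\varphi(U(x))$ is finite and bounded below on $\operatorname{dom}F$.

We say that $\trianglelefteq$ has the *chain property* if every decreasing sequence converges to one of its lower bounds.

**Lemma 3.1.** *The three relations are partial orders, and*

$$x'\preceq_\gamma x\ \Longrightarrow\ x'\precsim_\gamma x\ \Longrightarrow\ x'\sqsubseteq_\gamma x\ \Longrightarrow\ f(x')+\gamma d(x,x')\le f(x).\tag{3.1}$$

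*The orders $\sqsubseteq_\gamma$ and $\precsim_\gamma$ have the chain property. Under (A5), so does $\preceq_\gamma$.*

*Proof.* We have $aH+bH=(a+b)H\subset\theta H+C$ whenever $a,b\ge0$ and $0\le\theta\le a+b$. This gives transitivity and the first implication. The second implication follows from Lemma 2.1(a). The third follows by applying $\varphi$, and it yields antisymmetry.

Let $\{x_n\}$ be decreasing for $\sqsubseteq_\gamma$. By (3.1) it is Cauchy; let $a$ be its limit. The sets $U(x_n)$ increase, so by (A4) they all lie in $U(a)$. Hence

$$U(x_n)\subset\operatorname{cl}\big(U(a)+\gamma d(x_n,x_m)H\big),\qquad m\ge n.$$

Letting $m\to\infty$ and using Lemma 2.1(a) when $a\ne x_n$, we get $a\sqsubseteq_\gamma x_n$.

Suppose the sequence is decreasing for $\precsim_\gamma$, and let $\gamma'<\gamma''<\gamma$. For large $m$,

$$U(x_n)\subset U(a)+\gamma''d(x_n,x_m)H\subset U(a)+\gamma'd(x_n,a)H.$$

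Thus $a\precsim_\gamma x_n$. The assertion about $\preceq_\gamma$ is (3.51) in the proof of [13, Theorem 3.5]. □

Given a random problem and a Borel map $x(\cdot)$ with $x(\omega)\in\operatorname{dom}F_\omega$ almost everywhere, put

$$S_x:=\{(\omega,x'):x'\trianglelefteq x(\omega)\text{ in the order generated by }F_\omega\}.$$

We say that $\trianglelefteq$ is *of class $\Gamma$* if, for each such $x(\cdot)$, there is a Borel set $\Omega'$ of full measure with $S_x\cap(\Omega'\times M)\in\Gamma$.

**Lemma 3.2.** *Suppose that $\trianglelefteq$ is of class $\Gamma$ and has the chain property for every $\omega$. If $\operatorname{Sel}(\Gamma)$ holds, then the random problem has a measurable solution for $\trianglelefteq$.*

*Proof.* We carry out the usual iteration measurably, starting from $x_0(\cdot)$. Given a Borel map $x_n(\cdot)$, let

$$m_n(\omega):=\inf\{f_\omega(x'):x'\trianglelefteq x_n(\omega)\}.$$

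After a Borel null set is removed, for each rational $q$ the set

$$R_q:=\{(\omega,x',y)\in E:(\omega,x')\in S_{x_n},\ \varphi(y)<q\}$$

belongs to $\Gamma$ and has projection $\{m_n<q\}$. So $m_n$ is measurable.

Let $g_q$ be the selection of $R_q$ given by $\operatorname{Sel}(\Gamma)$, and let $q(\omega)$ be the least integer multiple of $2^{-n}$ exceeding $m_n(\omega)$. Define $x_{n+1}(\omega)$ as the $M$-component of $g_{q(\omega)}(\omega)$, altered on a null set so as to be Borel. Almost everywhere,

$$x_{n+1}(\omega)\trianglelefteq x_n(\omega),\qquad f_\omega(x_{n+1}(\omega))<m_n(\omega)+2^{-n}.$$

By the chain property, $x_n(\omega)$ converges almost everywhere to a lower bound $\bar x(\omega)$, and $\bar x$ may be taken Borel. If $x'\trianglelefteq\bar x(\omega)$, then for all $n$

$$f_\omega(x')\ge m_n(\omega)>f_\omega(\bar x(\omega))-2^{-n}.$$

By (3.1), $x'=\bar x(\omega)$. □

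**Lemma 3.3.** *For every random problem:*

(a) *$\sqsubseteq_\gamma$ is of class $\mathbf\Sigma^1_1$;*

(b) *$\preceq_\gamma$ and $\precsim_\gamma$ are of class $\mathbf\Pi^1_2$;*

(c) *$\preceq_\gamma$ is of class $\mathbf\Pi^1_1$ if $H\subset K+C$ for some $\sigma$-compact set $K\subset H$.*

*Proof.* Write $\theta:=\gamma d(x(\omega),x')$.

(a) Apply $\operatorname{Sel}(\mathbf\Sigma^1_1)$ to the Borel sets $\{(\omega,y):y\in U_\omega(x(\omega))\cap O\}$, where $O$ is $Y$ or a member of a countable base of $Y$. This produces Borel maps $y_k$ whose values form a dense subset of $U_\omega(x(\omega))$ for almost every $\omega$. For those $\omega$, the relation $x'\sqsubseteq_\gamma x(\omega)$ means

$$\forall k,j\in\mathbb N\ \ \exists p\in Y\ \exists h\in H:\quad(\omega,x',p)\in E,\quad\|y_k(\omega)-p-\theta h\|<1/j.$$

This condition is analytic.

(b) When $x(\omega)\in\operatorname{dom}F_\omega$, the relation $x'\preceq_\gamma x(\omega)$ means

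$$\forall y\in Y:\quad(\omega,x(\omega),y)\notin E\quad\text{or}\quad\exists h\in H\ \ (\omega,x',y-\theta h)\in E.\tag{3.2}$$

This condition is $\mathbf\Pi^1_2$. For $\precsim_\gamma$, intersect over rational $\gamma'\in(0,\gamma)$.

(c) We may replace $H$ by $K$ in (3.2). The second alternative then defines the projection of a Borel set with $\sigma$-compact sections. Such a projection is Borel by the Arsenin–Kunugui theorem [12, 18.18]. □

**Theorem 3.4.** *Let $\gamma>0$. Every random problem has a measurable solution for $\sqsubseteq_\gamma$. It has one for $\preceq_\gamma$, and one for $\precsim_\gamma$, in each of the following cases:*

(i) *$H$ is boundedly $C$-compact;*

(ii) *$Y$ is reflexive and all the sets $U_\omega(x)$ are convex;*

(iii) *(A5) holds and $F_\omega(x)=\{g(\omega,x)\}$ for a Borel map $g:\Omega\times M\to Y$.*

*Proof.* The first assertion follows from Lemmas 2.3(a), 3.1, 3.2 and 3.3(a). In cases (i) and (ii), the three orders coincide by Lemma 2.1(b) and (3.1). In case (iii), $x'\preceq_\gamma x(\omega)$ means

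$$g(\omega,x(\omega))-g(\omega,x')\in\gamma d(x(\omega),x')H+C.$$

So $\preceq_\gamma$ and $\precsim_\gamma$ are of class $\mathbf\Sigma^1_1$, and Lemma 3.2 applies. □

## 4. Partial Orders That Encode Projective Sets

We now prove lower bounds that match Lemma 3.3. "Lipschitz" refers to the Hausdorff distance. Each function constructed below has the form $F(x)=\operatorname{cl}(T(x)+C)$, where $T$ is Lipschitz with nonempty, uniformly bounded values. Such an $F$ is Lipschitz and satisfies (A3) and (A4).

**Definition 4.1.** An order $\trianglelefteq$ on $M$ *encodes* $P\subset I^2$ if there are isometries $\alpha,\beta:I\to M$ with disjoint ranges such that

$$\{x\ne\alpha(s):x\trianglelefteq\alpha(s)\}=\{\beta(t):(s,t)\in P\},\qquad\forall s\in I.\tag{4.1}$$

In this situation $\alpha(s)$ is minimal exactly when $s\notin\operatorname{pr}P$.

For a metric space $W$ and a closed set $N\subset I^3\times W$, define

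$$P_N:=\{(s,t)\in I^2:\forall u\in I\ \exists w\in W\ \ (s,t,u,w)\in N\}.$$

On $I\times\mathbb R\times I\times W$, with the sum metric, put

$$\delta:=\min\{1,d(\cdot,N)\},\tag{4.2}$$

where $d(\cdot,\emptyset):=+\infty$. The function $\delta$ is $1$-Lipschitz and its zero set is $N$. Let $\mathcal N:=\mathbb N^{\mathbb N}$.

**Lemma 4.2.** *Every $\mathbf\Pi^1_1$ subset of $I^2$ has the form $P_N$ with $W=\mathbb N$. Every $\mathbf\Pi^1_2$ subset of $I^2$ has the form $P_N$ with $W=\mathcal N$.*

*Proof.* Identify $\mathcal N$ with the irrationals in $I$. The complement of a $\mathbf\Pi^1_1$ set is then the projection of a $G_\delta$ subset of $I^3$. Write the complement of this $G_\delta$ set as a union of closed sets $N_j$, and take $N:=\bigcup_jN_j\times\{j\}$.

A $\mathbf\Pi^1_2$ set has the form $\{(s,t):\forall u\in I\ (s,t,u)\in A\}$ with $A$ analytic. Take a closed set $N\subset I^3\times\mathcal N$ that projects onto $A$. □

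For a Hilbert space $Z$, consider in $\mathbb R\times Z$ the circular cone and its base:

$$C_\circ:=\{(r,z):r\ge\|z\|\},\qquad H_\circ:=\{1\}\times B_Z.\tag{4.3}$$

They satisfy (A1), (A2) and (A5). For separable infinite-dimensional $Z$ we identify $\mathbb R\times Z$ with $l_2$, and these are the data of [13, Example 3.1].

**Theorem 4.3.** *Let $(Y,C,H)=(l_2,C_\circ,H_\circ)$ and $M=[0,3]$. For every $\mathbf\Pi^1_2$ set $P\subset I^2$ there is a Lipschitz function $F:M\to2^Y$ with nonempty closed values, satisfying (A3) and (A4), such that all the orders $\preceq_\gamma$ and $\precsim_\gamma$ with $0<\gamma\le1$ encode $P$. One can take $\alpha(s)=s$ and $\beta(t)=t+2$.*

*In particular, every $\mathbf\Pi^1_3$ subset of $I$ is the set of minimal points lying in $I$ for some such $F$.*

*Proof.* Write $P=P_N$ with $W=\mathcal N$, and let $Z$ be the orthogonal sum $\mathbb R^2\oplus l_2$. Index an orthonormal basis $\{e_\tau\}$ of the second summand by the nonempty finite sequences of natural numbers, and put

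$$b_w:=\sum_{k\ge1}2^{-k/2}e_{(w_1,\dots,w_k)},\qquad w\in\mathcal N.$$

These are unit vectors. If $w$ and $w'$ first differ at the $k$th place, then $\|b_w-b_{w'}\|^2=2^{2-k}$. Hence, for any sequence $\{w^n\}$ in $W$,

$$\{b_{w^n}\}\text{ converges}\ \Longrightarrow\ \{w^n\}\text{ converges in }W.\tag{4.4}$$

Write $q(s,u)$ for $(s,u)\in\mathbb R^2$ regarded as a vector of $Z$. For $x\in[0,3]$, define

$$\begin{aligned}
T_0(x)&:=\{(0,\,q(\min\{x,1\},u)):u\in I\},\\
T_1(x)&:=\{(-1+3\delta(s,x-2,u,w),\ q(s,u)+b_w):s,u\in I,\ w\in W\},\\
G(x)&:=\operatorname{cl}\big((T_0(x)\cup T_1(x))+C\big).
\end{aligned}$$

Let $F(x):=3G(x)$. This function has the form described at the start of the section.

If $x\in I$, then $\delta(s,x-2,u,w)=1$ for all $s,u,w$. Since $\|q(s,u)+b_w-q(x,u)\|\le\sqrt2<2$, we get $T_1(x)\subset T_0(x)+C$. As $T_0(x)$ is compact,

$$G(x)=T_0(x)+C,\qquad\forall x\in I.\tag{4.5}$$

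We claim that, for $x\in[0,3]$, $s,u\in I$ and $0<\theta\le1$,

$$(0,q(s,u))\in G(x)+\theta H\iff\exists w\in W:\ (s,x-2,u,w)\in N.\tag{4.6}$$

Put $q:=q(s,u)$. If such a $w$ exists, then $(-1,q+b_w)\in T_1(x)$ and

$$(0,q)-(-1,q+b_w)=(1,-b_w)\in H\subset\theta H+C.$$

This proves one implication.

Conversely, suppose that $(-\theta,q-\theta a)\in G(x)$ with $\|a\|\le1$. Then there are $p_n\in T_0(x)\cup T_1(x)$ such that

$$d\big((-\theta,q-\theta a)-p_n,\ C\big)\to0.$$

Since $\theta>0$, first coordinates show that $p_n\in T_1(x)$ for large $n$. Write $p_n=(-1+3\delta_n,\,q_n+b_{w^n})$, where $q_n=q(s_n,u_n)$ and $\delta_n=\delta(s_n,x-2,u_n,w^n)$. Then

$$\|b_{w^n}+q_n-q+\theta a\|\le1-\theta-3\delta_n+o(1).\tag{4.7}$$

The vectors $b_{w^n}$ and $q_n-q$ are orthogonal, so the triangle inequality gives

$$\sqrt{1+\|q_n-q\|^2}\le1-\theta(1-\|a\|)-3\delta_n+o(1).$$

Therefore $\|a\|=1$, $q_n\to q$ and $\delta_n\to0$. Squaring (4.7) now yields $\langle b_{w^n},a\rangle\to-1$, that is, $b_{w^n}\to-a$. By (4.4), $w^n$ converges to some $w$, and continuity gives $\delta(s,x-2,u,w)=0$. This proves (4.6).

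Finally, let $s\in I$, $x\ne s$ and $0<\gamma\le1$. Apply (4.5) and (4.6) with $\theta=\gamma|x-s|/3$. They show that $x\preceq_\gamma s$ if and only if $x\in[2,3]$ and $(s,x-2)\in P$. This condition does not involve $\gamma$, so it also describes $\precsim_\gamma$. The last assertion follows because every $\mathbf\Pi^1_3$ subset of $I$ equals $I\setminus\operatorname{pr}P$ for some $\mathbf\Pi^1_2$ set $P$. □

**Remark 4.1.** By (3.2), the set of minimal points of $\preceq_\gamma$ or $\precsim_\gamma$ is always $\mathbf\Pi^1_3$. So Theorem 4.3 is sharp.

**Example 4.1.** Without separability of $Y$, measurable choice fails outright. Let $A\subset I$ be any set. Take $W:=I$ with the discrete metric,

$$N:=\{(s,t,u,w):w=s\in I\setminus A\},$$

and an orthonormal family $\{b_w\}_{w\in W}$ in $l_2(W)$. Then $N$ is closed and (4.4) holds, so the preceding proof applies. It gives a Lipschitz $F$ on $[0,3]$, with values in a Hilbert space and satisfying (A1)–(A5), whose minimal points in $I$ form exactly $A$, for both orders and all $\gamma\in(0,1]$.

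Every choice $s\mapsto\bar x(s)$ of a minimal point below $s\in I$ has $A$ as its set of fixed points. If $A$ is not Lebesgue measurable, no such choice is measurable, even after a null set is discarded.

The proof of Theorem 4.3 uses the rotundity of $H_\circ$. To treat general $H$, we take the rotundity from an auxiliary sphere in a three-dimensional subspace. Put $D:=H+C$, and let $M_0:=I\times\{0,1\}$ carry the maximum metric.

**Lemma 4.4.** *Let $V\subset Y$ be a three-dimensional subspace with $V\cap C=\{0\}$. Let $W$ be a metric space and $w\mapsto h_w\in H$ a bounded continuous map. Assume the following.*

(V1) *The sets $Q_w:=\{v\in V:h_w+v\in D\}$ are compact and depend continuously on $w$ in the Hausdorff distance.*

(V2) *If $c_n\in C$ and $h_{w_n}-c_n$ converges to a point of $D+V$, then $\{w_n\}$ has a convergent subsequence.*

*Then for every closed $N\subset I^3\times W$ there is a Lipschitz $F:M_0\to2^Y$, satisfying (A3) and (A4), for which $\preceq_1$ encodes $P_N$.*

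*Proof.* Each $Q_w$ contains $0$. These sets are uniformly bounded: for $v\in Q_w$ we have $d(v,C)\le\|h_w\|$, while $d(\cdot,C)$ has a positive minimum on the unit sphere of $V$.

Give $V$ an inner product, and choose a Lipschitz injection $y(\cdot,\cdot)$ of $I^2$ into its Euclidean unit sphere. Let $T(t)$ consist of all the points

$$\big(1+\delta(s,t,u,w)\big)\,y(s,u)-h_w-v,\tag{4.8}$$

where $s,u\in I$, $w\in W$, and $v$ minimizes $\langle y(s,u),\cdot\rangle$ over $Q_w$. With $\alpha(s):=(s,0)$ and $\beta(t):=(t,1)$, define

$$F(\alpha(s)):=\{y(s,u):u\in I\}+C,\qquad F(\beta(t)):=\operatorname{cl}(T(t)+C).$$

Since $V\cap C=\{0\}$ and $y(\cdot,\cdot)$ is injective, distinct points $\alpha(s)$ and $\alpha(s')$ are incomparable. Also $d(\alpha(s),\beta(t))=1$. It therefore suffices to prove

$$y(s,u)\in F(\beta(t))+H\iff\exists w\in W:\ (s,t,u,w)\in N.\tag{4.9}$$

Put $y:=y(s,u)$. If such a $w$ exists, then $y$ minus a corresponding point (4.8) equals $h_w+v\in H+C$. This proves one implication.

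Conversely, let $p\in F(\beta(t))$ and $y-p\in H$. Write

$$p=\lim_n\big[(1+\delta_n)y(s_n,u_n)-h_{w_n}-v_n+c_n\big],$$

where $c_n\in C$ and the other terms are as in (4.8). Passing to a subsequence, we may assume that $(s_n,u_n)\to(s',u')$, $v_n\to v$ and $\delta_n\to\delta'$. Put $y':=y(s',u')$. Then

$$h_{w_n}-c_n\to(y-p)+\big[(1+\delta')y'-v-y\big]\in H+V.$$

By (V2) we may assume that $w_n\to w$. It follows that $c_n$ converges to some $c\in C$ and that $\delta'=\delta(s',t,u',w)$. By (V1), $v$ minimizes $\langle y',\cdot\rangle$ over $Q_w$. Moreover,

$$h_w+\big[v+y-(1+\delta')y'\big]=(y-p)+c\in D.$$

So the vector in brackets lies in $Q_w$, and the minimality of $v$ gives $\langle y',y\rangle\ge1+\delta'$. Both $y$ and $y'$ are unit vectors. Hence $\delta'=0$ and $(s',u')=(s,u)$, so $(s,t,u,w)\in N$. □

**Proposition 4.5.** *Let $Y$ be reflexive, and suppose that $H$ is not boundedly $C$-compact. Then every $\mathbf\Pi^1_1$ subset of $I^2$ is encoded by $\preceq_1$ for some Lipschitz $F:M_0\to2^Y$ satisfying (A3) and (A4).*

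*Proof.* Choose a bounded sequence $\{h_n\}\subset H$ that violates bounded $C$-compactness. The functions $z\mapsto d(h_n-z,C)$ are convex, $1$-Lipschitz and pointwise bounded. As $Y$ is separable, we may pass to a subsequence along which they converge pointwise. Then

$$L:=\{z\in Y:\lim_nd(h_n-z,C)=0\}$$

is closed and convex, $L-C\subset L$, and $L\cap H=\emptyset$.

*Step 1: separating $L$ from $D$.* Suppose that $L\ne\emptyset$. We show that $d(L,H)>0$. Otherwise $k_m-z_m\to0$ for some $k_m\in H$ and $z_m\in L$. Each $z\in L$ satisfies $d(z,-C)\le\sup_n\|h_n\|$, so $\{k_m\}$ is bounded by (A2). A weak cluster point of $\{k_m\}$ then lies in $L\cap H$, a contradiction.

Since $L-C\subset L$, we have $d(L,D)=d(L,H)>0$. So there is $\lambda\in Y^*$ with $\sup\lambda(L)<\inf\lambda(D)$. If $L=\emptyset$, put $\lambda:=0$. In either case,

$$L\cap(D+\ker\lambda)=\emptyset.\tag{4.10}$$

*Step 2: choosing $V$.* The span of $C^+$ is infinite-dimensional. Otherwise the closed subspace $C\cap(-C)$ would have finite codimension. A subsequence of $\{h_n\}$ converging weakly to $h\in H$ would then satisfy $d(h_n-h,C\cap(-C))\to0$, giving $h\in L$.

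Choose linearly independent $\psi_1,\dots,\psi_5\in C^+$ and a five-dimensional subspace $V_0$ whose points they separate. Let $V$ be a three-dimensional subspace of

$$V_0\cap\ker\lambda\cap\ker(\psi_1+\dots+\psi_5).$$

If $v\in V\cap C$, the numbers $\psi_i(v)$ are nonnegative with sum zero, so $v=0$.

*Step 3: applying Lemma 4.4 with $W=\mathbb N$.* The set $D$ is closed, by Lemma 2.1(b) for $F\equiv\{0\}$. Hence each $Q_n$ is closed. It is bounded because $V\cap C=\{0\}$, so (V1) holds.

If a sequence $\{n_k\}$ in $\mathbb N$ has no convergent subsequence, then $n_k\to\infty$, and any limit of $h_{n_k}-c_k$ lies in $L$. So (V2) follows from (4.10). Lemmas 4.2 and 4.4 complete the proof. □

The next result concerns sets $H$ that lie in a bounded base of $C$. This means that, for some $\psi\in Y^*$ and $\xi>0$,

$$\psi(c)\ge\xi\|c\|\quad\forall c\in C,\qquad\psi=1\text{ on }H.\tag{4.11}$$

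Examples 3.1 and 3.2 of [13] are both of this kind.

**Proposition 4.6.** *Suppose that (4.11) holds and $H$ is not compact. Then every $\mathbf\Pi^1_2$ subset of $I^2$ is encoded by $\preceq_1$ for some Lipschitz $F:M_0\to2^Y$ satisfying (A3) and (A4).*

*Proof.* The set $H$ is closed and bounded, so $\dim Y=\infty$. Let $V$ be any three-dimensional subspace of $\ker\psi$. Then $V\cap C=\{0\}$ and, for $h\in H$,

$$Q(h):=\{v\in V:h+v\in D\}=\{v\in V:h+v\in H\}.$$

The map $Q$ has closed graph and its values lie in a fixed compact set. It is therefore upper semicontinuous with compact values. By Fort's theorem [7], it is continuous in the Hausdorff distance at each point of a dense $G_\delta$ subset $H'$ of $H$.

Each nonempty relatively open subset of $H$ contains a homothetic copy of $H$. Hence compact subsets of $H$ are nowhere dense in $H$, and by Baire's theorem $H'$ lies in no $\sigma$-compact subset of $H$.

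We now use the theorem of Kechris and Saint Raymond [12, Section 21.F]: an analytic subset of a Polish space either lies in a $\sigma$-compact set or contains a copy of $\mathcal N$ that is closed in the space. So $H'$ contains a copy $W$ of $\mathcal N$ that is closed in $H$. Put $h_w:=w$ for $w\in W$. Then (V1) holds.

Suppose that $w_n-c_n\to z\in D+V$, with $w_n\in W$ and $c_n\in C$. Then $\psi(c_n)\to1-\psi(z)\le0$, so $c_n\to0$ by (4.11). Hence $w_n\to z$, and $z\in W$ because $W$ is closed. This verifies (V2), and Lemmas 4.2 and 4.4 apply. □

## 5. Strength of the Measurable Principles

Suppose that an order generated by $F$ encodes $P$. Consider the random problem with $\Omega=I$, Lebesgue measure, $F_\omega\equiv F$ and $x_0=\alpha$. If $\bar x$ is a measurable solution, then (4.1) shows that, for almost every $s$,

$$s\in\operatorname{pr}P\iff\bar x(s)\in\beta(I),\quad\text{and in that case }\ \big(s,\beta^{-1}(\bar x(s))\big)\in P.\tag{5.1}$$

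Thus $\operatorname{pr}P$ is measurable and $P$ has a Borel selection almost everywhere. Only the starting point is random here.

**Theorem 5.1.** *The following statements are equivalent in ZFC.*

(a) *For all separable $M,Y$, all $C,H$ satisfying (A1) and (A2), and all $\gamma>0$, every random problem has a measurable solution for $\precsim_\gamma$, and also one for $\preceq_\gamma$ when (A5) holds.*

(b) *For $(Y,C,H)=(l_2,C_\circ,H_\circ)$ and every Lipschitz $F:[0,3]\to2^Y\setminus\{\emptyset\}$ satisfying (A3) and (A4), the problem with $\Omega=I$, Lebesgue measure and $x_0(s)=s$ has a measurable solution for $\preceq_1$.*

(c) *Statement (b) holds with $\precsim_1$ in place of $\preceq_1$.*

(d) *$\operatorname{Sel}(\mathbf\Pi^1_2)$ holds.*

*Each of them fails under the axiom of constructibility, and each is equiconsistent over ZFC with the existence of an inaccessible cardinal.*

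*Proof.* Clearly (a) implies (b) and (c). Each of (b) and (c) implies (d), by Theorem 4.3 and (5.1). Lemmas 3.1, 3.2 and 3.3(b) show that (d) implies (a). The last assertion follows from Lemma 2.3, since (d) implies $\operatorname{Sel}(\mathbf\Pi^1_1)$. □

For fixed $Y$, $C$ and $H$, let $\operatorname{MP}(C,H)$ be the statement that every random problem, on every complete separable $M$, has a measurable solution for $\preceq_\gamma$ for each $\gamma>0$.

**Theorem 5.2.** *Let $Y$ be separable and reflexive, and let $C,H$ satisfy (A1) and (A2).*

(a) *If $H$ is boundedly $C$-compact, then $\operatorname{MP}(C,H)$ holds.*

(b) *If $H$ is not boundedly $C$-compact, then $\operatorname{MP}(C,H)$ implies that all $\mathbf\Sigma^1_2$ subsets of $I$ are Lebesgue measurable. The converse implication holds if $H\subset K+C$ for some $\sigma$-compact $K\subset H$.*

*In particular, under the axiom of constructibility, $\operatorname{MP}(C,H)$ holds if and only if $H$ is boundedly $C$-compact.*

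*Proof.* Part (a) is Theorem 3.4(i). In (b), Proposition 4.5 and (5.1) show that $\operatorname{MP}(C,H)$ implies $\operatorname{Sel}(\mathbf\Pi^1_1)$. When $K$ exists, the converse follows from Lemmas 3.1, 3.2 and 3.3(c). Now apply Lemma 2.3(b). □

**Theorem 5.3.** *Let $Y$ be any separable Banach space, and let $H$ be a nonempty closed convex subset of a bounded base of $C$, as in (4.11). If $H$ is compact, then $\operatorname{MP}(C,H)$ holds. Otherwise $\operatorname{MP}(C,H)$ is equivalent to $\operatorname{Sel}(\mathbf\Pi^1_2)$.*

*Proof.* By (4.11), $H$ is bounded and $d(h,-C)\ge1/\|\psi\|$ on $H$. So (A1), (A2) and (A5) hold. The compact case is Theorem 3.4(i). In the other case, Proposition 4.6 and (5.1) give one implication, and Theorem 5.1 gives the other. □

**Example 5.1.** Three different strengths occur for the single cone $C_\circ$ in $\mathbb R\times l_2$.

For $H=\{(1,0)\}$, the statement $\operatorname{MP}(C_\circ,H)$ is a theorem of ZFC.

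For $H=\{1\}\times\varepsilon B_{l_2}$ with any $\varepsilon\in(0,1]$, it is equiconsistent with an inaccessible cardinal, by Theorem 5.3.

For an intermediate case, take the closed convex set

$$H:=\Big\{\big(2+\tfrac45r,\,z\big):z_i\ge0\ \ \forall i,\ \ \sum_iz_i\le r\le1\Big\}.$$

It is bounded and satisfies (A1) and (A2). Let $\{e_n\}$ be the unit vector basis of $l_2$. For each $(r_0,z)\in H$ we have $\frac{14}5-r_0\le\frac45$, whereas $\liminf_n\|e_n-z\|\ge1$. So the sequence $(\frac{14}5,e_n)$ shows that $H$ is not boundedly $C_\circ$-compact.

On the other hand, $H\subset K+C_\circ$ for the $\sigma$-compact set

$$K:=\{(2+\tfrac45\rho,\,\rho e_n):\rho\in I,\ n\in\mathbb N\}\subset H.$$

To see this, let $(2+\frac45r,z)\in H$ and let $z_n$ be a largest coordinate of $z$. Put $\rho:=(z_n-\sum_{i\ne n}z_i)_+$ and $z':=z-\rho e_n$. Then $\|z'\|_\infty\le\frac12\|z'\|_1$, and hence

$$\|z'\|_2\le\|z'\|_1/\sqrt2\le\tfrac45(r-\rho).$$

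By Theorem 5.2(b), $\operatorname{MP}(C_\circ,H)$ is equivalent to the measurability of all $\mathbf\Sigma^1_2$ subsets of $I$.

**Remark 5.1.**

(a) Giving up a constant factor does not remove the obstruction in Theorem 5.1. Fix $0<\gamma'\le1$, and ask only that $\bar x\preceq_{\gamma'}x_0$ and that $\bar x$ be $\preceq_1$-minimal. Then (5.1) still holds for the function of Theorem 4.3, since both orders encode the same set. Inserting a closure in (1.1) does remove the obstruction, by Theorem 3.4 and (3.1). Any existence theorem that contains [13, Theorem 3.4], such as [16, Theorem 4.1], inherits the obstruction.

(b) The iteration in Lemma 3.2 is the standard one behind the Brézis–Browder principle; see [10, 16]. That sums of simple sets can be non-Borel goes back to Erdős and Stone [6]. Burgess and Maitra [2] showed that optimal selections can fail to be Borel, and Prikry and Sudderth [15] used projective sets to study the measurability of values of parametrized games. What is added here is the realization of such sets by the orders of [13] with Lipschitz data, together with the resulting conditions on $H$.

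(c) The exact strength of $\operatorname{MP}(C,H)$ is not determined for every pair. For reflexive $Y$ and $H$ not boundedly $C$-compact, it lies between $\operatorname{Sel}(\mathbf\Pi^1_1)$ and $\operatorname{Sel}(\mathbf\Pi^1_2)$, and Example 5.1 attains both ends. For nonreflexive $Y$, our necessary condition covers only the sets in (4.11).

## References

[1] E. Bednarczuk, D. Zagrodny, *Vector variational principle*, Arch. Math., 93 (2009), pp. 577–586.

[2] J. Burgess, A. Maitra, *Nonexistence of measurable optimal selections*, Proc. Amer. Math. Soc., 116 (1992), pp. 1101–1106.

[3] F. S. De Blasi, P. G. Georgiev, *A random variational principle with application to weak Hadamard differentiability of convex integral functionals*, Proc. Amer. Math. Soc., 129 (2001), pp. 2253–2260.

[4] M. Durea, E.-A. Florea, *Cone-compactness of a set and applications to set-equilibrium problems*, J. Optim. Theory Appl., 200 (2024), pp. 1286–1308.

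[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[6] P. Erdős, A. H. Stone, *On the sum of two Borel sets*, Proc. Amer. Math. Soc., 25 (1970), pp. 304–306.

[7] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, 2 (1951), pp. 100–102.

[8] T. Guo, Y. Yang, *Ekeland's variational principle for an $\bar L^0$-valued function on a complete random metric space*, J. Math. Anal. Appl., 389 (2012), pp. 1–14.

[9] T. X. D. Ha, *Some variants of the Ekeland variational principle for a set-valued map*, J. Optim. Theory Appl., 124 (2005), pp. 187–206.

[10] A. H. Hamel, C. Zălinescu, *Minimal element theorems revisited*, arXiv:1805.12193.

[11] T. Jech, *Set Theory*, 3rd ed., Springer, Berlin, 2003.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] C. G. Liu, K. F. Ng, *Ekeland's variational principle for set-valued functions*, SIAM J. Optim., 21 (2011), pp. 41–56.

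[14] D. A. Martin, R. M. Solovay, *Internal Cohen extensions*, Ann. Math. Logic, 2 (1970), pp. 143–178.

[15] K. Prikry, W. D. Sudderth, *Measurability of the value of a parametrized game*, Internat. J. Game Theory, 45 (2016), pp. 675–683.

[16] J.-H. Qiu, *A pre-order principle and set-valued Ekeland variational principle*, J. Math. Anal. Appl., 419 (2014), pp. 904–937; arXiv:1311.4951.

[17] S. Shelah, *Can you take Solovay's inaccessible away?*, Israel J. Math., 48 (1984), pp. 1–47.

[18] R. M. Solovay, *A model of set-theory in which every set of reals is Lebesgue measurable*, Ann. of Math., 92 (1970), pp. 1–56.

[19] C. Tammer, C. Zălinescu, *Vector variational principles for set-valued functions*, Optimization, 60 (2011), pp. 839–857.
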